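# Exact Conditions for the Rationality of Argumentation with Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Modgil and Prakken give sufficient conditions for ASPIC⁺ with preferences to satisfy the closure and consistency postulates, and leave non-interference open. We give conditions that are necessary and sufficient. We show that their theorem, as stated, fails for a theory closed under transposition, and identify exactly when the postulates hold in a framework and all its stages of construction. For axiom consistent, well formed, c-classical theories, we determine which set comparisons guarantee the postulates under the weakest and last link principles.

For classical propositional logic, we then classify all filters on strict inference that secure closure, consistency and non-interference for every reasonable ordering, under the complete, grounded and preferred semantics. A second classification covers downward closed filters under the elitist orderings. Finally, with auxiliary arguments, the least such filter gives closure, consistency and a splitting property for any axiom consistent theory and any preference relation.

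## 1 Introduction

Argumentation models nonmonotonic reasoning by constructing arguments and evaluating the conflicts between them. Dung's theory [11] supplies the evaluation. The ASPIC⁺ framework supplies arguments built from premises, strict rules and defeasible rules, and uses preferences to decide which attacks succeed.

Such a combination need not give sensible results. Caminada and Amgoud [5] therefore required accepted conclusions to be consistent and closed under strict rules. The main theorem of Modgil and Prakken [20, Theorems 12–15] asserts these postulates for well defined theories with *reasonable* argument orderings. Two further postulates, non-interference and crash resistance [6], require that unrelated information be harmless. They are left for future work in [20], and fail when the strict rules are classical. Several variants of ASPIC⁺ have since been shown to satisfy them [7, 9, 15, 16, 17, 21]. These variants exclude preferences or undercuts, or change the way in which arguments are evaluated. To our knowledge, the conditions obtained so far have only been sufficient.

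This paper makes three contributions. The first concerns closure and consistency. Section 2 gives a counterexample to the theorem of [20] in its transposition case. Sections 3 and 4.1 replace its hypotheses by a single condition, which is exact when the postulates are required at every stage of argument construction. Section 5.1 determines exactly which set comparisons guarantee the postulates for axiom consistent, well formed, c-classical theories.

The second and main contribution is a classification. A *filter* specifies which strict inferences arguments may use, and leaves defeats and Dung's semantics unchanged. For classical propositional logic, Section 5.3 shows that a filter secures all the postulates for all reasonable orderings if and only if it keeps every minimal inference from a consistent set and admits no *padded* inference. Here and below, non-interference refers to the complete, grounded and preferred semantics. Undercuts, partial orders and the last link principle are all allowed. We also classify the downward closed filters that suffice for the elitist orderings.

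The third contribution removes the assumptions on preferences and strict rules. Sections 4 and 5.2 show that, once auxiliary arguments are added, axiom consistency alone suffices for closure and consistency. With the least filter we also obtain a splitting theorem, which implies non-interference and crash resistance for classical and intuitionistic propositional logic. Section 6 discusses related work. Proofs are in the Appendix.

## 2 Argumentation, Preferences and Rationality

### 2.1 Background

A *Dung framework* is a set of nodes with a binary defeat relation. For a set $E$ of nodes, $F(E)$ is the set of nodes all of whose defeaters are defeated by members of $E$. A set $E$ with no internal defeat is *admissible* if $E\subseteq F(E)$, and *complete* if $E=F(E)$. The least complete set is the *grounded* extension, and the maximal ones are the *preferred* extensions.

We use the following facts from [11], which hold for infinite frameworks. Iterating $F$ from an admissible set, with unions at limits, gives an increasing chain of admissible sets that ends in a complete one. Starting from $\emptyset$ gives the grounded extension. The preferred extensions are the maximal admissible sets, and every admissible set lies in one.

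**Definition 1 [Theories and arguments, after [20]].** An *argumentation theory* consists of:

- a nonempty language $\mathcal L$ and a map $\varphi\mapsto\overline\varphi\subseteq\mathcal L$. A formula $\psi\in\overline\varphi$ is a *contradictory* of $\varphi$ if also $\varphi\in\overline\psi$, and a *contrary* otherwise. Every formula has a contradictory;
- strict rules ($\to$) and defeasible rules ($\Rightarrow$) with finitely many antecedents, each defeasible rule $r$ having a name $n(r)\in\mathcal L$;
- disjoint sets of *axioms* and *ordinary premises*.

An *argument* is a finite tree obtained by applying rules to premises. It is *fallible* if it uses an ordinary premise or a defeasible rule. An *ordering* is any binary relation $\prec$ on arguments.

We write $S\vdash\varphi$, or say that $S$ *yields* $\varphi$, if $\varphi$ is in the closure of $S$ under strict rules. A set is *directly consistent* if it contains no $\varphi,\psi$ with $\psi\in\overline\varphi$. It is *consistent* if its closure is directly consistent, and *explosive* if its closure is $\mathcal L$. Explosive sets yield a pair of contradictories, and so are inconsistent.

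**Definition 2 [Bases and defeats].** An argument is *basic* if it is a premise or has a defeasible top rule. $\mathrm{Sup}(A)$ is the set of basic sub-arguments of $A$. We put $\mathrm{Base}(A)=\{A\}$ if $A$ is basic, and $\mathrm{Base}([A_1,\dots,A_k\to\varphi])=\bigcup_i\mathrm{Base}(A_i)$. The functions $\mathrm{Sup}$ and $\mathrm{Conc}$ (conclusion) extend to sets in the obvious way.

$A$ *directly defeats* a fallible basic argument $B$ if one of the following holds:

- $B$ has top rule $r$ and $\mathrm{Conc}(A)\in\overline{n(r)}$;
- $\mathrm{Conc}(A)$ is a contrary of $\mathrm{Conc}(B)$;
- $\mathrm{Conc}(A)$ is a contradictory of $\mathrm{Conc}(B)$ and $A\not\prec B$.

$A$ *defeats* $C$ if it directly defeats a member of $\mathrm{Sup}(C)$. The *SAF* of a theory is the Dung framework of its arguments and defeats.

This is the defeat relation of [20]. Note that $\mathrm{Conc}(\mathrm{Base}(A))\vdash\mathrm{Conc}(A)$.

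**Definition 3 [Postulates].** The *basic postulates* say that every complete extension $E$ is closed under sub-arguments, that $\mathrm{Conc}(E)$ is closed under strict rules, and that $\mathrm{Conc}(E)$ is directly consistent and consistent.

Now fix a propositional language and its strict rules. Let $AT_1$ and $AT_2$ have their premises, defeasible rules and rule names in languages $\mathcal L_1$ and $\mathcal L_2$ over disjoint sets of atoms. Give $AT_1$ the restriction of the ordering on $AT_1\cup AT_2$.

- *Non-interference* holds for a semantics if the family of sets $\mathrm{Conc}(E)\cap\mathcal L_1$, for extensions $E$, is always the same for $AT_1$ as for $AT_1\cup AT_2$.
- *Crash resistance* holds if no $AT_2$ that leaves an atom unused has the same conclusion sets as $AT_1\cup AT_2$ for every such $AT_1$.

We do not consider non-interference for stable semantics, where a single self-undercutting rule can remove all extensions.

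### 2.2 Two Limitations of the Existing Theorem

A theory is *axiom consistent* if its axioms are consistent. It is *well formed* if no formula that has a contrary is an axiom or the consequent of a strict rule. It is *c-classical* if, whenever $S$ is a minimal set yielding a pair of contradictories and $\varphi\in S$, the set $S\setminus\{\varphi\}$ yields a contradictory of $\varphi$.

A *strict continuation* of a set of arguments is an argument with exactly their ordinary premises and defeasible rules, and at least their axioms and strict rules. An ordering is *reasonable* [20, Definition 18] if:

- **(R1)** Infallible arguments are above all fallible arguments and below no argument. If $A'$ is a strict continuation of $\{A\}$, then $A'\prec C$ implies $A\prec C$, and $C\prec A'$ implies $C\prec A$.
- **(R2)** There are no distinct $C_1,\dots,C_n$ $(n\geq1)$ and strict continuations $X_i$ of $\{C_j: j\ne i\}$ such that $X_i\prec C_i$ for all $i$.

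The theorem of [20] asserts the basic postulates, and direct consistency of admissible sets, for reasonable orderings and axiom consistent, well formed theories closed under contraposition or transposition.

**Example 1.** Take a language of literals, ordinary premises $p$ and $s$, and the strict rules
$$p\to q,\qquad \neg q\to\neg p,\qquad p,q\to\neg s,\qquad s,q\to\neg p,\qquad p,s\to\neg q .$$
Ignoring the order of antecedents, these are closed under transposition. The arguments are the premises $A_p$ and $A_s$, together with
$$Q=[A_p\to q],\quad [A_p,Q\to\neg s],\quad N=[A_p,A_s\to\neg q],\quad [A_s,Q\to\neg p],\quad [N\to\neg p].$$
Let $A\prec A_s$ for all $A\neq A_s$, and let $A\prec A_p$ for the three arguments that use both premises. This is a strict partial order.

Condition (R1) holds: every argument is fallible, whether $A\prec C$ depends on $A$ only through its premises, and $A_p$ and $A_s$ are strict continuations of no single argument but themselves. A violation of (R2) could only involve $C_i\in\{A_p,A_s\}$. But $\emptyset$ has no strict continuation, and the only strict continuation of $\{A_s\}$ is $A_s\not\prec A_p$. So the ordering is reasonable.

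There are no defeats, so the only complete extension concludes both $s$ and $\neg s$. Moreover, $\{Q,N\}$ is admissible, contains no attack, and concludes $q$ and $\neg q$. This contradicts [20, Theorem 14], where conflict freeness is defined by attacks. The faulty step is [20, Proposition 8], which promises an attack on $A_p$ that uses only $A_s$.

The second limitation is well known [6, 8].

**Example 2.** With classical strict rules, the ordinary premises $p$ and $\neg p$ yield an undercutter for any unrelated rule. Requiring consistent premises is not enough. If $\neg p$ has priority over $p$, then $\neg p$ is in the grounded extension. Now add an unrelated premise $r$ of top priority. Under the democratic comparison (Section 5.1), $[p,r\to p]$ defeats $\neg p$, and $\neg p$ leaves the grounded extension.

## 3 Filtered ASPIC⁺ Frameworks

### 3.1 Filters on Strict Inference

**Definition 4 [Filters].** A *filter* $\Theta$ is a set of pairs $(S,\varphi)$ with $S$ finite and $S\vdash\varphi$. An argument is a *$\Theta$-argument* if
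$$(\mathrm{Conc}(\mathrm{Base}(A)),\mathrm{Conc}(A))\in\Theta$$
for each of its sub-arguments $A$ with a strict top rule. $\Delta_\Theta$ is the SAF restricted to $\Theta$-arguments.

A pair $(S,\varphi)$ is *tight* if $S$ is not explosive, $\varphi\notin S$, and no proper subset of $S$ yields $\varphi$. The filter of tight pairs is $\Theta_t$. A filter is *adequate* if it includes $\Theta_t$.

The filter of all pairs is adequate and gives the SAF itself. The filter $\Theta_t$ is in substance the restriction of Grooters and Prakken [14]. A filter inspects a strict inference only down to the nearest basic arguments. So even a $\Theta_t$-argument may conflict with its own sub-arguments.

### 3.2 Conflicts and Completions

**Definition 5 [Conflicts and stages].** A *conflict* is a minimal set $\Gamma$ of basic $\Theta$-arguments with $\mathrm{Conc}(\Gamma)$ inconsistent. It is *settled* if some $\Theta$-argument $X$ with $\mathrm{Sup}(X)\subseteq\mathrm{Sup}(\Gamma)$ defeats a member of $\Gamma$.

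For a set $\mathcal B$ of basic $\Theta$-arguments with $\mathrm{Sup}(\mathcal B)=\mathcal B$, the *stage* given by $\mathcal B$ is the restriction of $\Delta_\Theta$ to the arguments $X$ with $\mathrm{Sup}(X)\subseteq\mathcal B$.

A stage represents a reasoner who has constructed some of the basic arguments and can draw strict inferences from them. $\Delta_\Theta$ is its own largest stage. Conflicts are finite, and every set of basic $\Theta$-arguments with inconsistent conclusions includes one. In an axiom consistent theory, every conflict has a fallible member.

**Definition 6 [Completion].** The *weakest* members of a conflict are its fallible members $B$ such that no fallible member $C$ has $C\prec B$. If there are none, all its fallible members count as weakest.

The *completion* $\Delta_\Theta^+$ adds to $\Delta_\Theta$ a node $N=\langle\Gamma\setminus\{B\},B\rangle$ for each unsettled conflict $\Gamma$ and each weakest $B\in\Gamma$. This node has no conclusion, has $\mathrm{Sup}(N)=\mathrm{Sup}(\Gamma\setminus\{B\})$, and directly defeats just $B$. Defeat is then defined from direct defeat as before.

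**Example 3 [Example 1 continued].** The conflict $\{A_p,A_s\}$ is unsettled. The completion adds $\langle\{A_s\},A_p\rangle$, so that $s$ is accepted and $p$ is rejected.

## 4 Properties and Postulates

### 4.1 Closure and Consistency

**Theorem 4 [Exact Condition].** For any theory, ordering and adequate filter $\Theta$, all stages of $\Delta_\Theta$ satisfy the basic postulates if and only if all conflicts are settled.

**Theorem 5 [Completion].** For any axiom consistent theory, any ordering and any adequate filter $\Theta$, the completion $\Delta_\Theta^+$ satisfies the basic postulates.

Direct consistency of admissible sets follows, since they lie in complete ones. Also, an attack that fails to be a defeat holds between contradictory conclusions. So whenever the basic postulates hold, the attack and defeat definitions of conflict freeness in [20] give the same extensions.

For c-classical theories, only a fragment of reasonableness is needed.

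**Definition 7 [Balanced orderings].** An ordering is *balanced* if the following holds for every conflict $\Gamma$ of the SAF with fallible members $C_1,\dots,C_n$ $(n\ge1)$. Whenever $X_1,\dots,X_n$ are arguments with $\mathrm{Base}(X_i)=\Gamma\setminus\{C_i\}$, some $X_i\not\prec C_i$.

Each $X_i$ is a strict continuation of the other $C_j$, so (R2) implies balance. Balance is inherited by sub-theories, and a conflict for any filter is a conflict of the SAF.

**Proposition 6.** Let a theory be axiom consistent, well formed and c-classical, let $\prec$ be balanced, and let $\Theta$ be adequate. Then all conflicts are settled. Hence $\Delta_\Theta^+=\Delta_\Theta$, and it satisfies the basic postulates.

### 4.2 Splitting

We now consider a property that is stronger than non-interference, in that the added material may depend on the original theory.

**Definition 8 [Modules].** Let $\mathcal L_1,\mathcal L_2\subseteq\mathcal L$ be disjoint. $\mathcal L_1$ is *insulated from* $\mathcal L_2$ if, for all $\varphi\in\mathcal L_1$ and finite $S_i\subseteq\mathcal L_i$:

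- **(I1)** $\overline\varphi\subseteq\mathcal L_1$;
- **(I2)** if $S_1\cup S_2$ is inconsistent, then so is $S_1$ or $S_2$;
- **(I3)** if $S_1\cup S_2\vdash\varphi$, then $S_1\vdash\varphi$ or $S_2$ is explosive.

A filter *separates* the two languages if $(S_1\cup S_2,\varphi)\in\Theta$, with $\varphi$ and $S_i$ as above, implies $S_2=\emptyset$.

Given such languages, a *module* of $AT$ is a theory $AT_1$ obtained by deleting premises and defeasible rules, such that:

- the remaining premises, and the antecedents, consequents and names of the remaining defeasible rules, lie in $\mathcal L_1$;
- the deleted premises and the consequents of the deleted rules lie in $\mathcal L_2$.

The module carries the restriction of the ordering.

By (I3), $\Theta_t$ is always separating. The antecedents and names of the deleted rules are unrestricted, so the module may both trigger and undercut those rules.

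**Theorem 7 [Splitting].** Let $AT_1$ be a module of an axiom consistent theory $AT$ with any ordering, and let $\Theta$ be separating. Let $\mathcal N_1$ be the set of nodes of $\Delta^+_\Theta(AT_1)$. Under each of the complete, grounded and preferred semantics, the extensions of $\Delta^+_\Theta(AT_1)$ are exactly the sets $E\cap\mathcal N_1$, where $E$ is an extension of $\Delta^+_\Theta(AT)$. Moreover, $E$ and $E\cap\mathcal N_1$ have the same conclusions in $\mathcal L_1$.

## 5 Instantiating Filtered Frameworks

### 5.1 The Weakest and Last Link Principles

Fix a set $P$ of priorities and a *set comparison* $\lhd$. This is any relation on finite subsets of $P$ such that $\emptyset\lhd T$ never holds and $S\lhd\emptyset$ holds for all $S\ne\emptyset$.

Assign priorities to the ordinary premises and defeasible rules of a theory. Let $\mathrm{pr}(A)$, $\mathrm{dr}(A)$ and $\mathrm{ldr}(A)$ be the sets of priorities of, respectively, the ordinary premises of $A$, its defeasible rules, and the top rules of the members of $\mathrm{Base}(A)$. Definitions 20 and 21 of [20] then amount to the following.

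- *Last link:* $A\prec B$ iff $\mathrm{ldr}(A)\lhd\mathrm{ldr}(B)$, or both these sets are empty and $\mathrm{pr}(A)\lhd\mathrm{pr}(B)$.
- *Weakest link:* $A\prec B$ iff $A$ is fallible and $k(A)\lhd k(B)$ for each $k\in\{\mathrm{pr},\mathrm{dr}\}$ with $k(B)\neq\emptyset$.

For preordered $P$ and nonempty sets, the *elitist* comparison has $S\lhd T$ iff some $x\in S$ is strictly below all $y\in T$. The *democratic* comparison has $S\lhd T$ iff each $x\in S$ is strictly below some $y\in T$.

**Definition 9 [Rings].** A *ring* is a sequence of nonempty finite sets $S_1,\dots,S_n\subseteq P$, with $n\geq2$, such that $\bigcup_{j\ne i}S_j\lhd S_i$ for all $i$.

**Theorem 8 [Set Comparisons].** For a set comparison $\lhd$, the following are equivalent:

1. The weakest link ordering is always balanced.
2. The SAF of every axiom consistent, well formed, c-classical theory, with any priority assignment, satisfies the basic postulates under the weakest link principle.
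3. $\lhd$ has no ring.

The same holds for the last link principle, with "no ring of singletons" in 3. The elitist and democratic comparisons have no rings.

In [20], $\lhd$ must be a strict partial order with a further property. Theorem 8 allows even cyclic priorities in some cases. If $<$ is any asymmetric relation on $P$, the democratic formula admits no ring of singletons, since a ring $\{g_1\},\dots,\{g_n\}$ would give both $g_1<g_2$ and $g_2<g_1$.

### 5.2 Strict Rules Generated by a Logic

In the following logics the strict rules are all valid finite inferences, and $\psi\in\overline\varphi$ iff one formula is the negation of the other. There are no truth constants. These logics are well formed and c-classical, and their inconsistent sets are explosive.

**Proposition 9.** $\mathcal L_1$ is insulated from $\mathcal L_2$ in the following cases:

1. The logic is classical or intuitionistic propositional logic, and the languages are built over disjoint sets of atoms.
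2. The logic is classical first order logic without equality, and the languages consist of the sentences over disjoint sets of predicates. They may share constants and function symbols.

**Corollary 10.** Over classical or intuitionistic propositional logic, for axiom consistent theories with arbitrary orderings, $\Delta^+_{\Theta_t}$ satisfies the basic postulates. It also satisfies non-interference and crash resistance under the complete, grounded and preferred semantics. For balanced orderings, the same holds for $\Delta_{\Theta_t}$.

### 5.3 The Rational Filters for Classical Logic

We now fix classical propositional logic over infinitely many atoms, consider all axiom consistent theories, and add no auxiliary nodes. Call $\Theta$ *rational* for a class of orderings if, for these theories and orderings, $\Delta_\Theta$ satisfies the basic postulates, and satisfies non-interference under the complete, grounded and preferred semantics. Crash resistance then follows as in Corollary 10.

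**Definition 10 [Padding].** A pair $(S,\varphi)$ is *padded* if every member of $S$ is satisfiable and $S$ can be partitioned into $S_1$ and a nonempty $S_2$ that shares no atom with $S_1\cup\{\varphi\}$. It is *trivialising* if such a partition can be chosen with $S_1\nvdash\varphi$.

**Theorem 11 [Classification].** For any filter $\Theta$, the following are equivalent:

1. $\Theta$ is rational for the reasonable orderings.
2. $\Theta$ is rational for the balanced orderings.
3. For reasonable orderings, closure under strict rules and non-interference hold under the grounded semantics.
4. $\Theta$ contains every tight pair and no padded pair.

The rational filters thus form an interval. The least is $\Theta_t$, and the greatest consists of all unpadded pairs. The latter contains $(\{p,\neg p\},p\wedge q)$, so non-interference does not require a ban on inference from inconsistent sets. Nor is such a ban sufficient, since $(\{p,r\},p)$ is padded.

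The elitist orderings tolerate more filters. Call $\Theta$ *downward closed* if $(S',\varphi)\in\Theta$ whenever $(S,\varphi)\in\Theta$, $S'\subseteq S$, $S'\vdash\varphi$ and $\varphi\notin S'$.

**Theorem 12 [Elitist Classification].** Fix the weakest or the last link principle. A downward closed filter is rational for the resulting elitist orderings, over all preordered priorities, if and only if it contains every tight pair and no trivialising pair.

In particular, the filter of all pairs with consistent $S$ is rational for both elitist orderings.

## 6 A Discussion of Related Work

### 6.1 Closure and Consistency

Dung and Thang [12] derive closure and consistency from abstract conditions on the bases of arguments and on minimal inconsistent sets. Our bases and conflicts follow this line. Baroni, Giacomin and Liao [2] obtain the postulates for generic contrariness by representing conflicts between sets of arguments. The completion uses their idea, but only for unsettled conflicts. Dyrkolbotn et al. [13] reported a problem with the original elitist comparison of [20]. Example 1 is a different problem, which concerns transposition and the repeated use of a premise.

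### 6.2 Non-Interference

Wu and Podlaszewski [21] obtain all the postulates without preferences by deleting inconsistent arguments, and show that this fails under the last link principle. Their restriction is not a filter, since it inspects all the sub-arguments of an argument together.

Grooters and Prakken [14] introduced consistent and minimal strict inferences, and proved closure and consistency results for them. The tight restriction is therefore theirs. Theorem 11 shows that it gives non-interference for every reasonable ordering, that it is the least filter satisfying all the postulates, and what the alternatives are.

Borg and Straßer [3] show, without priorities, that a *pre-relevance* condition suffices for non-interference. The absence of trivialising pairs is a close relative of that condition. Theorem 12 adds priorities and proves necessity.

Heyninck and Straßer treat generalised rebuts under the grounded semantics [15], preordered rules [16], and a totally ordered fragment of ASPIC⁺ without undercuts [17]. D'Agostino and Modgil [8, 9, 10] obtain the postulates under resource bounds by adopting dialectical notions of defeat and acceptability. Cramer and Friese [7] combine undercuts and generalised rebuts with a total ordering, under a preferred semantics for frameworks with joint support. Our results use Dung's semantics, and Corollary 10 places no condition on the ordering. They do not cover unrestricted rebuts or bounds on strict inference.

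Theorem 7 rests on the directionality principle of Baroni and Giacomin [1]. It is modelled on splitting for logic programs [18], recently extended to assumption-based argumentation [4]. Condition (I3) is the uniformity property of Łoś and Suszko [19].

## 7 Conclusions

We have replaced the hypotheses of Modgil and Prakken's theorem by exact conditions on conflicts and on set comparisons. For classical propositional logic, we have also determined which filters extend the theorem to non-interference. With the completion, axiom consistency is the only assumption needed for closure and consistency.

Two questions remain. The tight filter is rational for the democratic orderings, but we have not classified all the filters that are rational for those orderings alone. We have also not classified restrictions that, unlike filters, inspect an argument as a whole.

## 8 Appendix

### 8.1 Proofs for Section 4.1

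**Lemma 13.** In any stage of $\Delta_\Theta$, and in $\Delta^+_\Theta$, we have $N\in F(H)$ iff $\mathrm{Sup}(N)\subseteq F(H)$, for every node $N$ and set of nodes $H$. In particular, a complete extension contains $N$ iff it includes $\mathrm{Sup}(N)$.

*Proof.* If $B\in\mathrm{Sup}(N)$, then $B$ is a node and $B\in\mathrm{Sup}(B)\subseteq\mathrm{Sup}(N)$. So the defeaters of $N$ are exactly the defeaters of members of $\mathrm{Sup}(N)$. ∎

**Lemma 14.** Let $\Theta$ be adequate, and let $\Gamma$ be a finite set of basic $\Theta$-arguments with $\mathrm{Conc}(\Gamma)$ not explosive. If $\mathrm{Conc}(\Gamma)\vdash\varphi$, then some $\Theta$-argument $X$ concludes $\varphi$ and has $\mathrm{Base}(X)\subseteq\Gamma$.

*Proof.* We use induction on $|\Gamma|$. Let $T$ be the set of conclusions of $\Theta$-arguments with base included in $\Gamma$. It includes $\mathrm{Conc}(\Gamma)$, so it suffices to show that it is closed under strict rules.

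Let $\psi_1,\dots,\psi_k\to\psi$ be a strict rule, with $X_i$ witnessing $\psi_i\in T$. If $\psi\in\mathrm{Conc}(\Gamma)$ we are done. If the conclusions of a proper subset of $\Gamma$ yield $\psi$, the induction hypothesis applies. Otherwise $X=[X_1,\dots,X_k\to\psi]$ has base exactly $\Gamma$, and $(\mathrm{Conc}(\Gamma),\psi)$ is tight. So $X$ is a $\Theta$-argument. ∎

**Proof of Theorems 4 and 5.** Let $E$ be a complete extension, either of a stage when all conflicts are settled, or of the completion of an axiom consistent theory. Lemma 13 gives sub-argument closure.

Let $\mathcal B$ be the set of basic arguments in $E$. If $\mathrm{Conc}(\mathcal B)$ is inconsistent, then $\mathcal B$ includes a conflict $\Gamma$. Some node $N$ with $\mathrm{Sup}(N)\subseteq\mathrm{Sup}(\Gamma)$ defeats a member of $\Gamma$: either an argument that settles $\Gamma$, or an added node. By Lemma 13, $N\in E$, so $E$ has an internal defeat. Hence $\mathrm{Conc}(\mathcal B)$ is consistent.

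Every argument in $E$ has its base in $\mathcal B$, so $\mathrm{Conc}(\mathcal B)$ yields its conclusion. Conversely, if $\mathrm{Conc}(\mathcal B)\vdash\varphi$, Lemma 14 gives a $\Theta$-argument for $\varphi$ with base in $\mathcal B$. It is a node of the framework, and lies in $E$ by Lemma 13. Thus $\mathrm{Conc}(E)$ is the closure of the consistent set $\mathrm{Conc}(\mathcal B)$, which gives the remaining postulates.

For the converse in Theorem 4, let $\Gamma$ be unsettled. Any defeat in the stage given by $\mathrm{Sup}(\Gamma)$ would settle $\Gamma$. So that stage has no defeats, and its only complete extension includes $\Gamma$. This violates consistency. ∎

**Proof of Proposition 6.** Let $\Gamma$ be a conflict with fallible members $C_1,\dots,C_n$, where $n\geq 1$ by axiom consistency. By minimality its members have distinct conclusions, and $S=\mathrm{Conc}(\Gamma)$ is a minimal inconsistent set.

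Suppose that $S$ yields a pair of contradictories. By c-classicality, the consistent set $S\setminus\{\mathrm{Conc}(C_i)\}$ yields a contradictory of $\mathrm{Conc}(C_i)$. Lemma 14 gives a $\Theta$-argument $X_i$ for that formula, with $\mathrm{Base}(X_i)\subseteq\Gamma\setminus\{C_i\}$. Equality holds, because $\mathrm{Base}(X_i)\cup\{C_i\}$ has inconsistent conclusions. By balance, some $X_i$ defeats $C_i$.

Otherwise $S$ is not explosive, and yields some $\psi$ together with a contrary $\varphi$ of $\psi$. By well-formedness, $\psi$ is the conclusion of a fallible $B\in\Gamma$. Lemma 14 gives a $\Theta$-argument for $\varphi$ with base in $\Gamma$, and this argument defeats $B$. ∎

### 8.2 Proof for Section 4.2

**Proof of Theorem 7.** Call a basic argument *inner* if it is a premise of $AT_1$ or its top rule belongs to $AT_1$. Inner arguments have conclusions in $\mathcal L_1$. All other basic arguments have conclusions in $\mathcal L_2$.

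*Step 1: every $\Theta$-argument $A$ with conclusion in $\mathcal L_1$ is an argument of $AT_1$.* We use induction on $A$. All members of $\mathrm{Base}(A)$ are inner. This follows from disjointness of the languages if $A$ is basic, and from separation otherwise. The immediate sub-arguments of these members have conclusions in $\mathcal L_1$, and so belong to $AT_1$ by induction. Since the strict rules are shared, $A$ belongs to $AT_1$. This also proves the last claim of the theorem.

*Step 2: $\Delta^+_\Theta(AT_1)$ is an induced subframework that receives no defeat from outside.* By (I2) and minimality, a conflict with an inner member has only inner members. By Step 1 it is then a conflict of $AT_1$. Whether it is settled, and which members are weakest, depends only on arguments of $AT_1$. So the added nodes that directly defeat an inner argument are exactly the added nodes of $AT_1$. By (I1), an argument that directly defeats an inner argument has its conclusion in $\mathcal L_1$, and so lies in $\mathcal N_1$ by Step 1.

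*Step 3: the extensions correspond.* Let $F_1$ be the operator of the subframework. Step 2 gives
$$F(H)\cap\mathcal N_1=F_1(H\cap\mathcal N_1)\quad\text{for all }H.$$
So admissible and complete sets restrict to admissible and complete sets. Iterating from $\emptyset$ shows that the grounded extension restricts to the grounded extension. A complete extension $E_1$ of the subframework is admissible in the whole framework. Iterating $F$ from $E_1$ never changes the intersection with $\mathcal N_1$, and so ends in a complete extension that restricts to $E_1$.

If $E_1$ is preferred in the subframework, any preferred $E\supseteq E_1$ restricts to $E_1$ by maximality. Conversely, let $E$ be preferred, and let $H\supseteq E\cap\mathcal N_1$ be admissible in the subframework. If there were a defeat between $E$ and $H$ in either direction, then, since $E$ is admissible, some member of $E$ would defeat a member of $H$. That defeater would lie in $E\cap\mathcal N_1\subseteq H$, which is impossible. So $E\cup H$ is admissible, and $H\subseteq E$. Hence $E\cap\mathcal N_1$ is preferred. ∎

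### 8.3 Proofs for Sections 5.1 and 5.2

**Proof of Theorem 8.** *3 implies 1.* Suppose that $X_i\prec C_i$ for all $i$, in the notation of Definition 7.

- For weakest link, choose $k\in\{\mathrm{pr},\mathrm{dr}\}$ such that some $k(C_i)$ is nonempty.
- For last link, choose $k=\mathrm{ldr}$ if some $C_i$ has a defeasible top rule, and $k=\mathrm{pr}$ otherwise. The nonempty sets $k(C_i)$ are then singletons.

In each case $k(X_i)=\bigcup_{j\neq i}k(C_j)$, and $k(X_i)\lhd k(C_i)$ whenever $k(C_i)\ne\emptyset$. Since $\emptyset\lhd T$ never holds, at least two of the sets $k(C_i)$ are nonempty. The nonempty ones form a ring.

*1 implies 2* by Proposition 6.

*2 implies 3.* Let $S_1,\dots,S_n$ be a ring, of singletons in the last link case. Take a language of literals and no premises. For each $i$, take a chain of defeasible rules
$$\Rightarrow b_{i,1},\qquad b_{i,1}\Rightarrow b_{i,2},\qquad\dots$$
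over fresh atoms and with fresh names, whose priorities enumerate $S_i$. Call its last consequent $a_i$. The strict rules are $\{a_j:j\ne i\}\to\neg a_i$, for each $i$.

The minimal inconsistent sets are the complementary pairs and $\{a_1,\dots,a_n\}$. So the theory is axiom consistent, well formed and c-classical. It is also closed under transposition. The only possible direct defeats are by the argument for $\neg a_i$ on the argument for $a_i$, and the ring blocks them all. So every argument is accepted, and consistency fails.

Finally, consider nonempty finite sets $S_1,\dots,S_n$, with $n\geq 2$, in a preorder. The elitist comparison fails at an $S_i$ that contains a minimal element of their union. If $S_j$ contains a maximal element of the union, the democratic comparison fails at every $i\ne j$. ∎

**Proof of Proposition 9.** Condition (I1) is clear. Condition (I2) follows by applying (I3) to a formula of $\mathcal L_1$ and its negation. For (I3), let $S_2$ be consistent.

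1. $S_2$ has a classical model, by Glivenko's theorem in the intuitionistic case. Substitute a fixed theorem for each atom of $\mathcal L_2$ that is true in the model, and the negation of that theorem for each atom that is false. Every member of $S_2$ becomes a theorem, while $S_1$ and $\varphi$ are unchanged. So $S_1\cup S_2\vdash\varphi$ implies $S_1\vdash\varphi$.

2. Suppose that $M_1\models S_1\cup\{\neg\varphi\}$ and $M_2\models S_2$. On $M_1\times M_2$, interpret constants and function symbols componentwise, and the predicates of $\mathcal L_i$ through the $i$-th projection. That projection is onto, and preserves and reflects atomic formulas of $\mathcal L_i$. So it preserves the truth values of the sentences of $\mathcal L_i$. Hence the product satisfies $S_1\cup S_2\cup\{\neg\varphi\}$. ∎

**Proof of Corollary 10.** Theorem 5 gives the basic postulates. In Definition 3, $AT_1$ is a module of the union by Proposition 9, so Theorem 7 gives non-interference.

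For crash resistance, let $p$ be an atom unused in $AT_2$. Apply non-interference with $AT_1$ empty, and then with $AT_1$ consisting of the axiom $p$. No extension for $AT_2$ concludes $p$, whereas every extension for the second union does. Since extensions exist, the conclusion sets differ. The claim for balanced orderings follows from Proposition 6. ∎

### 8.4 Proofs for Section 5.3

Both necessity proofs use the following construction. Let $(S,\varphi)\in\Theta$ be padded, with partition $S_1,S_2$, and let $z,y,y'$ be fresh atoms.

- $AT_2$ has the ordinary premises $S_2$.
- $AT_1$ has the ordinary premises $S_1$, a rule $d:\varphi\Rightarrow\neg z$ named $y$, and a basic argument $Z$ for $z$. This $Z$ is either a further ordinary premise, or is given by a rule $\Rightarrow z$ named $y'$.

The two theories share no atoms. Their union has the $\Theta$-argument $Y=[[S\to\varphi]\Rightarrow\neg z]$.

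**Lemma 15.** Let $\Theta$ be adequate, and let the ordering on the union be balanced, with $Y\not\prec Z$. Suppose that $V\not\prec c$ whenever $c\in S_i$ and $\mathrm{Base}(V)$ is a nonempty set of premises from the same $S_i$. Then the grounded extension $G$ of the union does not conclude $z$.

*Proof.* Let $G_\alpha$ be the iterates of $F$ from $\emptyset$. By Lemma 13, $W\in G_\alpha$ implies $\mathrm{Sup}(W)\subseteq G_\alpha$. By Proposition 6, $\mathrm{Conc}(G)$ is consistent. All basic arguments have conclusions in $S\cup\{z,\neg z\}$.

We first show that $G$ defeats no premise in $S$. Otherwise, take the least ordinal such that a member $W$ of its iterate defeats some $s\in S$. This ordinal is a successor, $\alpha+1$. Choose a minimal inconsistent
$$M\subseteq\mathrm{Conc}(\mathrm{Base}(W))\cup\{s\}.$$
Then $s\in M$, since $\mathrm{Conc}(G)$ is consistent, and $M\neq\{s\}$, since $s$ is satisfiable. The sets $S_1$, $S_2$ and $\{z,\neg z\}$ pairwise share no atoms, so $M$ lies within one $S_i$.

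Choose $c\in M\setminus\{s\}$. The premise $c$ lies in $\mathrm{Base}(W)\subseteq G_{\alpha+1}$. Lemma 14 gives a $\Theta$-argument $V$ for $\neg c$ whose base, by minimality of $M$, consists of exactly the premises $M\setminus\{c\}$. By hypothesis $V$ defeats $c$. So $G_\alpha$ defeats $V$, and hence defeats a premise in $S$. This contradicts the choice of ordinal.

Now suppose that $Z\in G_{\alpha+1}\setminus G_\alpha$. Since $Y$ defeats $Z$, some $W\in G_\alpha$ defeats $Y$. By the above, it does so directly. So $W$ concludes $z$, $\neg\neg z$ or $\neg y$. But $\mathrm{Conc}(\mathrm{Base}(W))$ is a consistent subset of $S\cup\{\neg z\}$, and such a set yields none of these formulas. Hence $Z\notin G$. The base of any argument in $G$ therefore has its conclusions in a consistent subset of $S\cup\{\neg z\}$, and does not yield $z$. ∎

**Proof of Theorem 11.** Clearly 2 implies 1, and 1 implies 3.

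*4 implies 2.* Proposition 6 gives the basic postulates. Let $\Theta'$ consist of the pairs $(S,\varphi)\in\Theta$ in which every member of $S$ is satisfiable. This filter is adequate. Since it has no padded pair, it separates any two languages over disjoint atoms. Propositions 6 and 9 and Theorem 7 give non-interference for $\Delta_{\Theta'}$.

It remains to show that $\Delta_\Theta$ and $\Delta_{\Theta'}$ have the same complete extensions. A $\Theta$-argument that is not a $\Theta'$-argument has a basic sub-argument $B$ with an unsatisfiable conclusion $\beta$. By axiom consistency $B$ is fallible. By balance, applied to the conflict $\{B\}$, it is defeated by the undefeated $\Theta'$-argument $[\to\neg\beta]$. So the extra nodes lie in no complete extension, and are defeated by every complete extension of either framework. On sets of $\Theta'$-arguments that contain these undefeated arguments, the two operators $F$ agree. The complete extensions therefore coincide.

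*3 implies 4.* Let $(S,\varphi)$ be tight. Take the theory whose only content is the set of axioms $S$, with the empty ordering, which is reasonable here. Closure requires a $\Theta$-argument for $\varphi$. It has a strict top rule, and by minimality its base is all of $S$. So $(S,\varphi)\in\Theta$, and $\Theta$ is adequate.

Now suppose that $\Theta$ has a padded pair. Use the construction above, with $Z$ a premise. Give an argument of the union:

- strength 3 if it is infallible;
- strength 1 if it uses $d$ or a premise in $S_1$, but no premise in $S_2$;
- strength 2 otherwise.

Let $A\prec B$ iff $A$ has lower strength than $B$. Strength depends only on ordinary premises and defeasible rules, so (R1) holds.

For (R2), suppose that $X_i\prec C_i$ for all $i$. If some $C_j$ uses a premise in $S_2$, then $X_i$ has strength 2 for every $i\neq j$. So those $C_i$ are infallible. Then $X_j$ is infallible, contradicting $X_j\prec C_j$. If no $C_j$ uses such a premise, the strength of $X_i$ is the minimum of the strengths of the other $C_j$ (or 3, if there are none). Choosing $C_i$ of least strength gives a contradiction. So the ordering is reasonable.

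Both $Y$ and $Z$ have strength 2, and the arguments $V$ and $c$ in Lemma 15 have equal strength. So $z$ is not a grounded conclusion of the union. In $AT_1$ alone, every argument for $\neg z$ uses $d$ or a premise in $S_1$, and so has strength 1. There $Z$ is undefeated, and $z$ is a grounded conclusion. This violates non-interference. ∎

**Proof of Theorem 12.** The elitist orderings are balanced by Theorem 8.

*Necessity.* Adequacy follows as in Theorem 11. Given a trivialising pair, use the construction with $S_1\nvdash\varphi$, with $Z=[\Rightarrow z]$, and with all priorities equal. The hypotheses of Lemma 15 hold under either link principle, so $z$ is not a grounded conclusion of the union. The set $S_1\cup\{z\}$ is consistent and does not yield $\varphi$. So in $AT_1$ alone the rule $d$ is never applied, and $Z$ is undefeated. This violates non-interference.

*Sufficiency.* Proposition 6 gives the basic postulates. The comparison of $\Delta_\Theta$ and $\Delta_{\Theta'}$ in the proof of Theorem 11 used only adequacy and balance. So we may assume that all members of $S$ are satisfiable for each $(S,\varphi)\in\Theta$. This preserves downward closure.

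Let $\Theta_0$ consist of the pairs $(S,\varphi)\in\Theta$ such that $\varphi\notin S$ and no proper subset of $S$ yields $\varphi$. It is adequate. A padded pair in $\Theta_0$ would be trivialising, so there is none. By Theorem 11, $\Theta_0$ is rational for balanced orderings. It therefore suffices to show that $\Delta_\Theta$ and $\Delta_{\Theta_0}$ have the same conclusion sets under each of the three semantics.

Recursively assign to each $\Theta$-argument $A$ a $\Theta_0$-argument $A^-$ with the same conclusion $\varphi$:

- If $A$ is a premise, then $A^-=A$.
- If $A=[A_1,\dots,A_k\Rightarrow\varphi]$, then $A^-=[A_1^-,\dots,A_k^-\Rightarrow\varphi]$.
- If $A$ has a strict top rule, choose a minimal subset of $\mathrm{Base}(A)$ whose conclusions yield $\varphi$. If this is a single argument $B$ concluding $\varphi$, put $A^-=B^-$. Otherwise derive $\varphi$ in one strict step from the arguments $B^-$, for $B$ in the subset. Downward closure puts this step in $\Theta_0$.

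The sets $\mathrm{pr}$, $\mathrm{dr}$ and $\mathrm{ldr}$ of $A^-$ are included in those of $A$. Each member of $\mathrm{Sup}(A^-)$ is $B^-$ for some $B\in\mathrm{Sup}(A)$, and is the same premise as $B$ or has the same top rule.

The elitist relation $S\lhd T$ is preserved by enlarging $S$ and by shrinking $T$. So $A^-\prec B$ implies $A\prec B$. For last link, note here that $\mathrm{ldr}(A)\lhd\emptyset$ whenever $\mathrm{ldr}(A)\neq\emptyset$. Likewise, for basic $B$, $X\prec B$ implies $X\prec B^-$. For last link, either $B^-=B$ or the two have the same nonempty $\mathrm{ldr}$. Consequently:

- **(a)** $A^-$ defeats everything that $A$ defeats.
- **(b)** Everything that defeats $A^-$ defeats $A$.

Let $\mathcal A_0$ be the set of $\Theta_0$-arguments, and let $F$ and $F_0$ be the operators of $\Delta_\Theta$ and $\Delta_{\Theta_0}$. By (a) and (b), $F_0(H)=F(H)\cap\mathcal A_0$ for all $H\subseteq\mathcal A_0$. By (b), every set $F(H)$ is closed under $A\mapsto A^-$.

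Let $E$ be complete in $\Delta_\Theta$. Then $H=E\cap\mathcal A_0$ has the same conclusions as $E$ and, by (a), defeats the same arguments. So $F(H)=E$ and $F_0(H)=H$, and $H$ is complete in $\Delta_{\Theta_0}$.

Conversely, let $H$ be complete in $\Delta_{\Theta_0}$, and put $E=F(H)$. Then $E\cap\mathcal A_0=H$, so again $E$ and $H$ defeat the same arguments. Hence $F(E)=E$. If $E$ defeated one of its own members, then $H$ would defeat a member of $F(H)$, and hence a member of $H$. So $E$ is complete.

These two maps are mutually inverse, and preserve inclusion and conclusions. They therefore match the complete, grounded and preferred extensions of the two frameworks. ∎
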